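# Learning Equivariant Functions for Non-Compact Groups with Matrix Valued Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Equivariant Representer Theorem of Reisert and Burkhardt expresses the equivariant minimizers of a regularized risk through group integration matrix (GIM) kernels. It requires a compact group. We extend it to non-compact unimodular groups. For kernels that are integrable over such a group, every nonzero equivariant function has infinite norm. We therefore regularize by the norm per unit volume of the group, and prove that this is exactly the norm of the GIM-kernel. The theorem then holds for every integrable kernel if the group is amenable. It holds for every unimodular group, including Lorentz groups and free groups, for a class of kernels that contains all integrable mixtures of Gaussians. Conversely, each non-amenable group has a compactly supported kernel for which the theorem fails with any regularizer. Two applications identify the minimizer as the limit of training on augmented data.

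**Keywords:** kernel methods, matrix kernels, equivariance, representer theorem, non-compact groups, amenability

## 1. Introduction

Integration over a group is a standard way to put a symmetry into a kernel machine (Haasdonk et al., 2005). Reisert and Burkhardt (2007) combined it with matrix valued kernels (Micchelli and Pontil, 2005). For a compact group $G$, a unitary representation $\rho$ and an invariant kernel $k$, their Equivariant Representer Theorem says that every equivariant minimizer of a regularized risk has the form

$$f(x)=\sum_{i=1}^n\int_G k(x,gx_i)\,\rho_g a_i\,dg. \tag{1}$$

Time shifts, Euclidean motions and Lorentz transformations do not form compact groups. Reisert and Burkhardt left this case open. They suggested that it should suffice for the functions $g\mapsto k(x,gx')$ to have compact support.

The compact theory has since been refined statistically (Elesedy, 2021; Mei et al., 2021). For non-compact groups the closest work is that of Orbanz (2024), who uses Følner averages on amenable groups to obtain invariant minimizers and the invariant subspace of a reproducing kernel Hilbert space (RKHS). But if $G$ is non-compact and the integrals in (1) converge absolutely, that subspace is zero (Lemma 2.1). Other approaches build different kernels. They use embeddings of the orbit space (Adams and Orbanz, 2023), fundamental regions (Steinert and Ginsbourger, 2026), or a decaying weight on the inputs (Giacofci et al., 2026).

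In this paper we keep the kernel and the expansion (1), and change how the norm is counted. The intuition comes from signal processing: a periodic signal has infinite energy, but finite energy per unit time. We define the corresponding norm per unit volume and prove the representer theorem for it in two cases:

- the group is amenable and the kernel is any integrable kernel;
- the group is any unimodular group and the kernel is *factorable*, that is, a sum of products of square integrable kernels.

With matrix valued base kernels, $\rho$ need not be unitary. We also show that the suggestion about compact support is correct precisely for amenable groups.

Several ideas come from harmonic analysis. Inner products defined by group integration go back to Rieffel (1974). Godement (1948) related their positivity to amenability, and Valette (1998) sharpened this to compactly supported functions. Godement also proved that two square integrable positive definite functions have a nonnegative inner product. He (2003, 2009) extended this and applied it to the theta correspondence. The mere positivity of our kernels can be deduced from these results. Our two normalizations are modeled on Toeplitz asymptotics (Grenander and Szegő, 1958) and on the trace per fundamental domain of Atiyah (1976). Our contribution is to identify the norm and function space, to derive the representer theorem and its converse, and to show that the standard kernels are covered on every unimodular group.

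Section 2 introduces the norm and proves the theorem. Section 3 constructs factorable kernels, and Section 4 shows what fails without our hypotheses. Section 5 treats data augmentation, and Section 6 concludes.

## 2. Group Integration on Non-Compact Groups

After fixing notation, we explain why the compact argument breaks down. We then compute the norm per unit volume in both cases and deduce the theorem.

### 2.1 Preliminaries and Notation

Throughout, $G$ is a second countable, locally compact, unimodular group acting on a set $\mathcal X$. The Haar measure of $F\subset G$ is $|F|$, and $(\lambda_g a)(s)=a(g^{-1}s)$. We use two standard characterizations (Pier, 1984). First, $G$ is amenable if and only if it has a *Følner sequence*, that is, compact sets $F_n$ of positive measure with $|F_n\setminus F_nh|/|F_n|\to0$ for every $h\in G$. Second, $G$ is amenable if and only if convolution with every probability density in $C_c(G)$ has norm one on $L^2(G)$.

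The output space $\mathcal Y\ne0$ is a finite dimensional real or complex Hilbert space with a continuous representation $\rho$. Inner products are linear in the second argument. For $f:\mathcal X\to\mathcal Y$ put $(U_gf)(x)=\rho_gf(g^{-1}x)$. The function $f$ is *equivariant* if $U_gf=f$ for all $g$.

A *kernel* is a Hermitian positive semidefinite function $k:\mathcal X\times\mathcal X\to L(\mathcal Y)$. Its RKHS is $\mathcal Z_k$. We write $k_xa=k(\cdot,x)a$, so that $k_x^\dagger u=u(x)$. The span $\mathcal D$ of the functions $k_xa$ is dense in $\mathcal Z_k$. We need two standard facts (Aronszajn, 1950; Micchelli and Pontil, 2005).

**(R1)** A function $f$ lies in $\mathcal Z_k$ with $\|f\|_k^2\le A$ if and only if $|\sum_j\langle b_j|f(z_j)\rangle|^2\le A\sum_{i,j}\langle b_i|k(z_i,z_j)b_j\rangle$ for all finite families $(z_j,b_j)$.

**(R2)** Suppose $k(x,x')=\Phi(x)^\dagger\Phi(x')$, where the $\Phi(x)$ are linear maps from $\mathcal Y$ to a Hilbert space. Then $\mathcal Z_k$ consists of the functions $f=\Phi(\cdot)^\dagger w$, and $\|f\|_k$ is the least norm of such a $w$.

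We set $\|f\|_k=\infty$ for $f\notin\mathcal Z_k$. A kernel is *covariant* if $k(gx,gx')=\rho_gk(x,x')\rho_g^\dagger$, as in Holderrieth et al. (2021), and its *orbit functions*

$$g\mapsto \rho_gk(g^{-1}x,x')=k_x^\dagger U_gk_{x'}$$

are continuous. In this case $U_gk_x=k_{gx}(\rho_g^\dagger)^{-1}$, so $U$ is a continuous unitary representation on $\mathcal Z_k$. A scalar kernel that is covariant for the trivial representation is *invariant*. For unitary $\rho$ we identify an invariant kernel $k$ with the covariant kernel $kI$.

A covariant kernel is *integrable*, or *square integrable*, if all its orbit functions are. For a tuple $z=(z_1,\dots,z_m)$ we write

$$S_zu=(u(z_j))_j,\qquad \kappa_z(g)=S_zU_gS_z^\dagger,\qquad C_z=\int_G\|\kappa_z(g)\|\,dg,$$

where the adjoint is taken in $\mathcal Z_k$.

### 2.2 Motivation

Let $k$ be integrable. We define

$$K(x,x')=\int_G\rho_gk(g^{-1}x,x')\,dg \tag{2}$$

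and call it the *GIM-kernel*, although its positivity has still to be shown. For invariant $k$ and unitary $\rho$ it equals $\int_G k(x,gx')\rho_g\,dg$, the kernel in (1). It is Hermitian by unimodularity.

For $v=\sum_jk_{z_j}b_j\in\mathcal D$, put $(Pv)(x)=\int_G(U_gv)(x)\,dg$. This function is equivariant, and

$$Pv=\sum_jK(\cdot,z_j)b_j,\qquad \int_G\langle v|U_gv\rangle\,dg=\sum_{i,j}\langle b_i|K(z_i,z_j)b_j\rangle. \tag{3}$$

For a compact group of volume one, $P$ is the orthogonal projection onto the equivariant part of $\mathcal Z_k$. For a non-compact group there is nothing to project onto.

**Lemma 2.1** *For compact $F\subset G$, $b\in L^2(F;\mathcal Y^m)$ and $u\in\mathcal Z_k$,*

$$\Big\|\int_FU_gS_z^\dagger b(g)\,dg\Big\|_k^2\le C_z\int_F\|b(g)\|^2dg,\qquad \int_F\|S_zU_g^{-1}u\|^2dg\le C_z\|u\|_k^2 .$$

*If $G$ is not compact, zero is the only equivariant function in $\mathcal Z_k$.*

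**Proof** The first left-hand side equals $\int_F\int_F\langle b(g)|\kappa_z(g^{-1}h)b(h)\rangle\,dg\,dh$. Bound the integrand by $\frac12\|\kappa_z(g^{-1}h)\|(\|b(g)\|^2+\|b(h)\|^2)$ and integrate. The second inequality is the adjoint of the first. For equivariant $u$ it reads $|F|\,\|S_zu\|^2\le C_z\|u\|_k^2$, and $|F|$ can be arbitrarily large. ■

### 2.3 The Norm per Unit Volume on Amenable Groups

On an amenable group we can reproduce $f$ on a large window of poses and divide the cost by the size of the window. Fix a Følner sequence $(F_n)$.

**Definition 2.2 (Window Norm)** *A sequence $u_n\in\mathcal Z_k$ fits an equivariant function $f$ if, for every $x\in\mathcal X$,*

$$\frac1{|F_n|}\int_{F_n}\|\rho_g^{-1}u_n(gx)-f(x)\|^2dg\to0 .$$

*We let $\|f\|_{\rm win}^2$ be the infimum of $\liminf_n\|u_n\|_k^2/|F_n|$ over all sequences that fit $f$, with $\inf\emptyset=\infty$.*

**Theorem 2.3** *Let $G$ be amenable and $k$ integrable. Then $K$ is a kernel, and $\|f\|_{\rm win}=\|f\|_K$ for every equivariant $f$.*

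**Proof** For $v\in\mathcal D$ and compact $F$, put $v_F=\int_FU_gv\,dg$. By dominated convergence,

$$\frac{\|v_{F_n}\|_k^2}{|F_n|}=\int_G\langle v|U_hv\rangle\frac{|F_n\cap F_nh^{-1}|}{|F_n|}\,dh\ \longrightarrow\ \int_G\langle v|U_hv\rangle\,dh. \tag{4}$$

By (3), $K$ is therefore a kernel, and the limit is $\|Pv\|_K^2$.

Next, $S_zPv-S_zU_g^{-1}v_F$ is the integral of $S_zU_hv$ over $\{h:gh\notin F\}$. The function $\omega(h)=\|S_zU_hv\|$ is integrable, so Cauchy–Schwarz and Fubini give

$$\int_F\|S_zU_g^{-1}v_F-S_zPv\|^2dg\le\|\omega\|_1\int_G\omega(h)\,|F\setminus Fh^{-1}|\,dh. \tag{5}$$

Hence $v_{F_n}$ fits $Pv$.

Suppose that $u_n$ fits $f$, and let $v=\sum_jk_{z_j}b_j$. Then

$$\frac{\langle v_{F_n}|u_n\rangle}{|F_n|}=\frac1{|F_n|}\int_{F_n}\sum_j\langle b_j|(U_g^{-1}u_n)(z_j)\rangle\,dg\ \longrightarrow\ \sum_j\langle b_j|f(z_j)\rangle .$$

Cauchy–Schwarz, (4) and (R1) yield $\|f\|_K^2\le\liminf_n\|u_n\|_k^2/|F_n|$. Thus $\|f\|_K\le\|f\|_{\rm win}$.

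Conversely, let $f\in\mathcal Z_K$. Choose $v^m\in\mathcal D$ with $v^0=0$ and $Pv^m\to f$ in $\mathcal Z_K$. By (4) we can let $m(n)\to\infty$ so slowly that

$$\max_{0\le l\le m(n)}\Big|\,|F_n|^{-1/2}\|(v^{m(n)}-v^l)_{F_n}\|_k-\|Pv^{m(n)}-Pv^l\|_K\Big|\to0 .$$

Put $u_n=(v^{m(n)})_{F_n}$. The case $l=0$ gives $\|u_n\|_k^2/|F_n|\to\|f\|_K^2$. Now fix $x$ and $l$. Apply Lemma 2.1 to $u_n-(v^l)_{F_n}$, and use that $(v^l)_{F_n}$ fits $Pv^l$. This gives

$$\limsup_n\Big(\frac1{|F_n|}\int_{F_n}\|(U_g^{-1}u_n)(x)-f(x)\|^2dg\Big)^{1/2}\le C_x^{1/2}\|f-Pv^l\|_K+\|(Pv^l)(x)-f(x)\| .$$

The right-hand side tends to zero as $l\to\infty$. So $u_n$ fits $f$, and $\|f\|_{\rm win}\le\|f\|_K$. ■

### 2.4 The Norm per Unit Volume on Arbitrary Groups

On a non-amenable group the boundary of a window is never negligible. We use instead the counting rule of convolutional networks: a weight that is shared between all positions is counted once. This works for the following kernels.

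**Definition 2.4 (Factorable Kernel)** *A covariant kernel is factorable if it is a finite or countable sum $k=\sum_jp_jq_j$, where the $p_j$ are invariant scalar kernels, the $q_j$ are covariant kernels, all of them are square integrable, and for all $x,x'$*

$$\sum_j\int_G|p_j(g^{-1}x,x')|\,\|\rho_gq_j(g^{-1}x,x')\|\,dg<\infty. \tag{6}$$

Factorable kernels are integrable. We first give the features of each factor a position in $G$. This lemma is classical and goes back to Godement (1948).

**Lemma 2.5** *If $k$ is square integrable, there are a Hilbert space $V$ and a linear isometry $J:\mathcal Z_k\to L^2(G;V)$ with $JU_g=\lambda_gJ$.*

**Proof** For $v\in\mathcal D$, let $H_v$ be the closed span of the $U_gv$. Consider the map $u\mapsto(g\mapsto\langle U_gv|u\rangle)$ from $H_v$ to $L^2(G)$ on its maximal domain. It is closed and injective, and it intertwines $U$ with $\lambda$. Its domain contains all $U_gv$ and is therefore dense. The isometric part of its polar decomposition embeds $H_v$ equivariantly in $L^2(G)$.

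Take a maximal orthogonal family of nonzero closed invariant subspaces that have such an embedding. Suppose that the orthogonal complement $N$ of their sum is nonzero. Then for some $v\in\mathcal D$ the orthogonal projection $N\to H_v$ is a nonzero intertwiner. Its polar decomposition embeds a nonzero closed invariant subspace of $N$ in $H_v$, contrary to maximality. So $N=0$, and we take for $J$ the direct sum of the embeddings. ■

For $a,a'\in L^2(G;V)$ and $b\in L^2(G;V')$, define the two correlations

$$[a,a'](g)=\langle a|\lambda_ga'\rangle,\qquad (a\star b)(r)=\int_Ga(s)\otimes b(sr)\,ds .$$

By Cauchy–Schwarz, $\sup_r\|(a\star b)(r)\|\le\|a\|_2\|b\|_2$. The next identity is formally a change of variables. The triple integral behind it need not converge absolutely, so we use a spectral truncation.

**Lemma 2.6** *Let $a_1,a_2\in L^2(G;V)$ and $b_1,b_2\in L^2(G;V')$, and suppose that all $[a_i,a_j]$ and $[b_i,b_j]$ lie in $L^2(G)$. Then $a_i\star b_i\in L^2(G;V\otimes V')$, and*

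$$\langle a_1\star b_1|a_2\star b_2\rangle=\int_G[a_1,a_2](g)\,[b_1,b_2](g)\,dg. \tag{7}$$

**Proof** First let $a_1,a_2\in C_c(G;V)$. Then $a_i\star b_i=\int a_i(s)\otimes\lambda_{s^{-1}}b_i\,ds$ is a Bochner integral in $L^2$. The left-hand side of (7) equals

$$\iint\langle a_1(s)|a_2(t)\rangle\,[b_1,b_2](st^{-1})\,ds\,dt,$$

and the substitution $t=g^{-1}s$ proves (7).

Next write $(T_au)(g)=\langle\lambda_ga|u\rangle$, and call $a$ *moderate* if $T_a$ is a bounded operator into $L^2(G)$. Elements of $C_c(G;V)$ are moderate by Minkowski's inequality. If $b$ is moderate and $\xi\in C_c(G)$, then $\xi\star b=T_b^\dagger\check\xi$, where $\check\xi(g)=\xi(g^{-1})$. Taking coordinates in $V$ gives $\|a\star b\|_2\le\|T_b\|\,\|a\|_2$ for $a\in C_c(G;V)$. This extends to all $a\in L^2$, because approximating $a$ in $L^2$ makes $a\star b$ converge uniformly.

Let $b_1,b_2$ be moderate. Both sides of (7) are then $L^2$-continuous in $a_1$ when $a_2$ is moderate, and in $a_2$ when $a_1$ is moderate. Extend (7) first in $a_1$, with $a_2\in C_c$, and then in $a_2$, with $a_1$ moderate. This proves (7) whenever all four vectors are moderate.

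In the general case, consider $T=(T_{a_1},T_{a_2})$ as an operator into $L^2(G)\oplus L^2(G)$ on its maximal domain. It is closed and commutes with translations. Its domain contains the translates of $a_1,a_2$ and the orthogonal complement of their span, so it is dense. The spectral projections $E_n=1_{[0,n]}(T^\dagger T)$ commute with $\lambda$. Since $T_{E_na_i}=T_{a_i}E_n$, the vectors $E_na_i$ are moderate. Since $a_i$ lies in the domain of $T$, we have $TE_na_i\to Ta_i$. Hence, as $n,m\to\infty$,

$$[E_na_i,E_ma_j]=\overline{T_{a_j}E_{\min(n,m)}a_i}\ \longrightarrow\ [a_i,a_j]\quad\text{in }L^2(G).$$

Construct $E_n'$ from $b_1,b_2$ in the same way. By the moderate case,

$$\langle E_na_i\star E_n'b_i\,|\,E_ma_j\star E_m'b_j\rangle\ \longrightarrow\ \int_G[a_i,a_j][b_i,b_j]\,dg .$$

For $i=j$ this shows that $E_na_i\star E_n'b_i$ is a Cauchy sequence in $L^2$. It converges uniformly to $a_i\star b_i$, which is therefore its limit in $L^2$. The case $i=1$, $j=2$ now gives (7). ■

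Let $k$ be factorable, and let $J_j,J_j'$ be the isometries of Lemma 2.5 for $p_j,q_j$. Put $\alpha_j^x=J_jp_j(\cdot,x)$ and $\beta_j^{x,y}=J_j'q_j(\cdot,x)y$. Their tensor products form a feature map of $k$. By (R2), $\mathcal Z_k$ consists of the functions given by

$$\langle y|u(x)\rangle=\sum_j\int_G\int_G\big\langle\alpha_j^x(s)\otimes\beta_j^{x,y}(sr)\,\big|\,w_j(s,r)\big\rangle\,ds\,dr, \tag{8}$$

and $\|u\|_k^2$ is the least value of $\int_G\big(\sum_j\int_G\|w_j(s,r)\|^2dr\big)ds$. Here $s$ is an absolute position and $r$ a relative one. The action $U_g$ shifts $s$ and leaves $r$ alone. For weights that do not depend on $s$, the bracket is the cost per unit volume.

**Definition 2.7 (Shared Weight Norm)** *We let $\|f\|_{\rm sh}^2$ be the infimum of $\sum_j\int_G\|w_j(r)\|^2dr$ over all weights $w_j(s,r)=w_j(r)$ for which this sum is finite and the iterated integral (8) represents $f$.*

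**Theorem 2.8** *Let $k$ be factorable. Then (8) converges for all shared weights of finite cost, $K$ is a kernel, and $\|f\|_{\rm sh}=\|f\|_K$ for every $f$.*

**Proof** By construction,

$$[\alpha_j^x,\alpha_j^{x'}](g)=p_j(g^{-1}x,x'),\qquad[\beta_j^{x,y},\beta_j^{x',y'}](g)=\langle y|\rho_gq_j(g^{-1}x,x')y'\rangle,$$

and these functions are square integrable. Put $\Psi(x)y=(\alpha_j^x\star\beta_j^{x,y})_j$. By Lemma 2.6 and (6), this vector has finite norm in the direct sum of the $L^2$ spaces, and

$$\langle\Psi(x)y|\Psi(x')y'\rangle=\sum_j\int_Gp_j(g^{-1}x,x')\langle y|\rho_gq_j(g^{-1}x,x')y'\rangle\,dg=\langle y|K(x,x')y'\rangle .$$

So $\Psi$ is a feature map of $K$. For shared weights $w$, integrating over $s$ turns the right-hand side of (8) into $\langle\Psi(x)y|w\rangle$. The claim follows from (R2). ■

### 2.5 Equivariant Representer Theorem

Theorems 2.3 and 2.8 show that the two norms do not depend on the Følner sequence, the factorization or the embeddings, and that they agree when both are defined. We call either one the *norm per unit volume* and write $\|f\|_{\rm vol}$.

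**Theorem 2.9 (Equivariant Representer Theorem)** *Let $k$ be an integrable covariant kernel, and assume that $G$ is amenable or that $k$ is factorable. Let $c:(\mathcal X\times\mathcal Y\times\mathcal Y)^n\to\mathbb R$ be any loss, and let $\Omega:[0,\infty)\to\mathbb R$ be strictly increasing. Then every minimizer of*

$$R(f)=c\big(x_1,y_1,f(x_1),\dots,x_n,y_n,f(x_n)\big)+\Omega(\|f\|_{\rm vol}^2)$$

*among the equivariant functions of finite norm per unit volume satisfies*

$$f=\sum_{i=1}^nK(\cdot,x_i)a_i,\qquad\|f\|_{\rm vol}^2=\sum_{i,j=1}^n\langle a_i|K(x_i,x_j)a_j\rangle$$

*for some $a_i\in\mathcal Y$. For invariant scalar $k$ and unitary $\rho$, this is the expansion (1).*

**Proof** Every element of $\mathcal Z_K$ is a pointwise limit of functions $Pv$, and hence equivariant. By Theorem 2.3 or 2.8, the admissible functions are therefore exactly $\mathcal Z_K$, and $\|f\|_{\rm vol}=\|f\|_K$. Write $f=f_\parallel+f_\perp$, where $f_\parallel$ is the orthogonal projection onto the span of the $K(\cdot,x_i)a$. The reproducing property gives $f_\perp(x_i)=0$. If $f_\perp\ne0$, then $f_\parallel$ has the same loss and a strictly smaller penalty. So $f=f_\parallel$, and the norm formula follows from the reproducing property. ■

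Let $G$ be compact with $|G|=1$, and let $\Pi=\int_GU_g\,dg$ be the projection onto the equivariant part of $\mathcal Z_k$. Then (R2) with $\Phi(x)=\Pi k_x$ gives $\mathcal Z_K=\Pi\mathcal Z_k$ with the inherited norm. Theorem 2.9 thus contains the theorem of Reisert and Burkhardt.

## 3. Constructing Kernels

We now show that the usual nonlinear kernels are factorable. It suffices to treat scalar kernels, by the following rule.

**Proposition 3.1** *If $k$ is a factorable invariant scalar kernel and $M$ is any covariant kernel, then $kM$ is factorable.*

**Proof** Replace $q_j$ by $q_jM$. The orbit functions of $M$ are bounded by $\|M_x\|\,\|M_{x'}\|$, so square integrability and (6) are preserved. ■

For unitary $\rho$ one can take $M=I$. For non-unitary $\rho$ one can take $M(x,x')=\sum_le_l(x)e_l(x')^\dagger$, with finitely many equivariant functions $e_l$.

Let $G$ act continuously by affine isometries on a real Hilbert space $E$, and let $\mathcal X\subset E$ be invariant. A *Gaussian mixture* is a kernel

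$$k=\int_{(0,\infty)}k_t\,d\nu(t),\qquad k_t(x,x')=e^{-t\|x-x'\|^2},$$

where $\nu\neq0$ is a finite positive measure. Every nonzero continuous radial kernel that vanishes at infinity and is positive definite in all dimensions has this form (Schoenberg, 1938). The Matérn and rational quadratic kernels are examples.

**Proposition 3.2** *Every integrable Gaussian mixture is factorable.*

**Proof** We have $k\ge\nu((0,t])\,k_t$. So whenever $\nu((0,t])>0$, the kernel $k_t$ is integrable and $k_{t/2}$ is square integrable. Let $t_*$ be the infimum of the support of $\nu$. Partition $(t_*,\infty)$ into countably many intervals $[t,t')$, and add the piece $\{t_*\}$ if it is an atom. For a piece $I$ with left endpoint $t$, put

$$p=k_{t/2},\qquad q=\int_Ik_{s-t/2}\,d\nu(s)\le\nu(I)\,k_{t/2}.$$

Both are square integrable invariant kernels, and the products $pq$ sum to $k$. All terms are nonnegative, so (6) is the integrability of $k$. ■

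For example, let the Lorentz group $SO_0(1,3)$ act on $N$-tuples $x=(u_1,\dots,u_N)$ of future-pointing unit timelike vectors. The logarithm of the Minkowski product $u\cdot u'$ is the squared distance of an equivariant embedding into a Hilbert space (Faraut and Harzallah, 1974). Hence $k(x,x')=\prod_l(u_l\cdot u_l')^{-t}$ is a Gaussian kernel. Its orbit functions are comparable to $e^{-Ntr}$ in the rapidity $r$, and the Haar measure has radial density $\sinh^2r$. Theorem 2.9 therefore applies whenever $Nt>2$, although the group is not amenable. With $M(x,x')=\sum_lu_lu_l'^\dagger$ it applies to four-vector outputs.

**Proposition 3.3** *Let $\mathcal X$ be an invariant subset of a continuous unitary representation. Suppose that all functions $g\mapsto\langle x|gx'\rangle$ lie in $L^{2l}(G)$ for an integer $l\ge1$. If $\varphi(t)=\sum_{m\ge2l}\theta_mt^m$ is entire and $\theta_m\ge0$, then $\varphi(\langle x|x'\rangle)$ is factorable.*

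**Proof** Take $p_m=\langle x|x'\rangle^l$ and $q_m=\theta_m\langle x|x'\rangle^{m-l}$. Both are square integrable. The sum (6) is at most $\int|\langle x|gx'\rangle|^{2l}dg\cdot\sum_m\theta_m(\|x\|\|x'\|)^{m-2l}$, which is finite. ■

For signals in $L^1(G)\cap L^2(G)$ we can take $l=1$. This covers the polynomial and exponential Volterra kernels, without their constant and linear terms, on every unimodular group.

Group integration could in principle leave a very small function space. For Gaussian mixtures it does not: all data compatible with the symmetry can still be interpolated.

**Proposition 3.4** *Let $k$ be an integrable Gaussian mixture and let $\rho$ be unitary. Let $x_1,\dots,x_n$ lie in distinct orbits, and let each $y_i$ be fixed by the stabilizer of $x_i$. Then some function (1) satisfies $f(x_i)=y_i$ for all $i$.*

**Proof** Let $\mathcal Y_i$ be the fixed space of the stabilizer of $x_i$. By equivariance, the matrix $(K(x_i,x_j))$ maps $\bigoplus_i\mathcal Y_i$ into itself. It suffices to show that it is injective there, so let $a$ be a null vector.

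The proof of Proposition 3.2 shows that $k_t$ is integrable for $\nu$-almost all $t$. Its GIM-kernel $K_t$ is positive semidefinite, and $K=\int K_t\,d\nu(t)$. Hence $\sum_{i,j}\langle a_i|K_t(x_i,x_j)a_j\rangle=0$ for some such $t>0$.

For a convex combination $z=\sum_l\theta_lz_l$, the function $k_t(z,\cdot)$ is a constant multiple of $\prod_lk_t(z_l,\cdot)^{\theta_l}$. Hölder's inequality, applied in each argument, shows that $k_t$ is integrable on the convex hull of $\mathcal X$. So $K_t$ is a kernel there as well. The function $\sum_jK_t(\cdot,x_j)a_j$ has norm zero, and thus vanishes on the hull.

Put the origin of $E$ at $x_1$. Let $\mu$ be the sum over $j$ of the images of the finite measures $e^{-t\|gx_j\|^2}\rho_ga_j\,dg$ under $g\mapsto gx_j$. For $z_1,\dots,z_m\in\mathcal X$ we have shown that

$$\int\exp\Big(2t\sum_l\theta_l\langle z_l|\xi\rangle\Big)d\mu(\xi)=0\qquad\text{if }\theta_l>0,\ \sum_l\theta_l<1 .$$

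The integral is holomorphic in $\theta$ on the tube over this simplex, so it vanishes on the tube. Let $\operatorname{Re}\theta\to0$, using the integrable majorant $1+\sum_le^{2t\langle z_l|\xi\rangle}$. It follows that the Fourier transform of $\mu$ vanishes on the span of $\mathcal X$. Since $\mu$ lives on a $\sigma$-compact subset of $\mathcal X$, we get $\mu=0$.

The orbits are disjoint. On the $j$th orbit, $\mu$ has the density $gx_j\mapsto\rho_ga_j$ with respect to a nonzero positive measure. This density is well defined because $a_j\in\mathcal Y_j$, and it has constant norm $\|a_j\|$. Hence $a_j=0$. ■

## 4. Kernels without a Representer Theorem

On a non-amenable group, group integration can destroy positivity (Godement, 1948; Valette, 1998). We show that it can also destroy the expansion (1), for every unitary $\rho$ and whatever regularizer is used.

**Theorem 4.1** *Let $G$ be non-amenable and let $\rho$ be unitary. There are a set $\mathcal X$ of two orbits, an invariant real kernel with compactly supported orbit functions, and a training pair $(x,y)$ with the following property. Let $\Lambda\ge0$ be any penalty on equivariant functions that is finite on all GIM expansions. Then for all large $A$, no function $K(\cdot,x)a$ minimizes $A\|f(x)-y\|^2+\Lambda(f)$.*

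**Proof** Regard $\mathcal Y$ as a real Euclidean space of dimension $d$. Let $(\lambda_g'\xi)(s)=\xi(sg)$ on the real space $L^2(G)$. Write $\lambda'(h)=\int h(g)\lambda_g'\,dg$, and similarly $\rho(h)$.

By non-amenability, some probability density $m_0\in C_c(G)$ has $\|\lambda'(m_0)\|<1$. Passing to a convolution power, we may assume that $\|\lambda'(m_0)\|^2\le1/(2d)$. Let $m$ be the density of $g^{-1}g'$, where $g,g'$ are independent with density $m_0$. Then $m$ is symmetric and $\|\lambda'(m)\|\le1/(2d)$.

Fix a unit vector $e\in\mathcal Y$ and put $h_0(g)=m(g)\langle e|\rho_ge\rangle$. This function is symmetric, and $|h_0|\le m$ gives $\|\lambda'(h_0)\|\le1/(2d)$. The symmetric matrix $Q=\int m_0(g)(\rho_ge)(\rho_ge)^\dagger dg$ has trace one, so

$$\langle e|\rho(h_0)e\rangle=\int m(g)\langle e|\rho_ge\rangle^2dg=\operatorname{tr}Q^2\ge1/d .$$

Let $\tau\ge1/d$ be the largest eigenvalue of $\rho(h_0)$, and put $h=h_0/\tau$. Then $\|\lambda'(h)\|\le\frac12$, while $I-\rho(h)$ is singular.

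The block operator

$$B=\begin{pmatrix}I-\lambda'(h)&\frac12I\\ \frac12I&I\end{pmatrix}$$

is positive and commutes with left translations. Choose a probability density $\xi\in C_c(G)$ so concentrated near the identity that $W=\rho(\xi)$ is invertible. On $\mathcal X=G\times\{1,2\}$ define

$$k\big((g,i),(g',j)\big)=\langle\lambda_g\xi|B_{ij}\lambda_{g'}\xi\rangle .$$

This is an invariant kernel with compactly supported orbit functions. A change of variables gives $\int\langle\xi|\lambda_t'\lambda_g\xi\rangle\rho_g\,dg=W\rho_tW^\dagger$. For $x=(1_G,1)$ and $z=(1_G,2)$ we therefore get

$$K(x,x)=W(I-\rho(h))W^\dagger,\qquad K(x,z)=\tfrac12WW^\dagger .$$

The first matrix is singular and the second is invertible. Choose $y$ at distance one from the range of $K(x,x)$, and put $f_0=K(\cdot,z)K(x,z)^{-1}y$. Every function $K(\cdot,x)a$ has risk at least $A$, whereas $f_0$ has risk $\Lambda(f_0)$. Take $A>\Lambda(f_0)$. ■

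The equivariant functions on this $\mathcal X$ form a finite dimensional space, so minimizers do exist when $\Lambda$ is a squared norm. Together with Theorem 2.9 we obtain the following.

**Corollary 4.2** *Fix a unitary $\rho$. The group $G$ is amenable if and only if, for every invariant kernel with compactly supported orbit functions, the representer theorem with expansion (1) holds in some Hilbert space of equivariant functions that contains all GIM expansions.*

The exponent two in Definition 2.4 is also sharp.

**Proposition 4.3** *For every $r>2$ there are invariant kernels $p,q$ on a free group, with finitely supported and $r$-summable orbit functions respectively, such that the GIM-kernel of $pq$ has a negative diagonal.*

**Proof** Take $N\ge3$ generators, the word metric $d$, and $D=2N-1$. The adjacency operator of the Cayley graph has norm $2\sqrt D$ (Kesten, 1959). So $p=1_{\{d=0\}}-1_{\{d=1\}}/(2\sqrt D)$ is a kernel. The function $q=(2/\sqrt D)^{d}$ is a kernel by Haagerup (1979). It is $r$-summable when $D(2/\sqrt D)^r<1$, which holds for large $N$. But $K(x,x)=1-(D+1)/D<0$. ■

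## 5. Applications

For a finite group, training on all poses of the data is equivalent to using the integrated kernel (see Mei et al., 2021). For a non-compact group, one can present only the poses in a compact window $F$. We show that the minimizer of Theorem 2.9 is the limit of such training. This characterizes it without reference to Definitions 2.2 and 2.7.

Assume the hypotheses of Theorem 2.9. Let $S,\kappa,C$ belong to the tuple of training inputs. Write the loss as $\ell(Sf)$, with $\ell$ convex and $\nabla\ell$ Lipschitz with constant $L$, and let $\Omega(s)=\gamma s/2$ with $\gamma>0$. Gradients refer to the real part of the inner product. Then $R$ is strongly convex on $\mathcal Z_K$, and its unique minimizer satisfies

$$f_*=Pv,\qquad v=S^\dagger a,\qquad \gamma a=-\nabla\ell(Sf_*).$$

Training on the poses in $F$, with no symmetry constraint, minimizes

$$R_F(u)=\int_F\ell(SU_g^{-1}u)\,dg+\frac\gamma2\|u\|_k^2,\qquad u\in\mathcal Z_k .$$

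### 5.1 Minimizers for a Window of Poses

The minimizer of $R_F$ is close to the truncated expansion $v_F=\int_FU_gv\,dg$.

**Proposition 5.1** *For every compact $F$ of positive measure, the minimizer $u^F$ of $R_F$ satisfies*

$$\frac{\|u^F-v_F\|_k^2}{|F|}\le\Big(\frac{CL\|a\|}{\gamma}\Big)^2\int_G\|\kappa(h)\|\,\frac{|F\setminus Fh^{-1}|}{|F|}\,dh .$$

*In particular, $u^{F_n}$ fits $f_*$ along every Følner sequence.*

**Proof** We have $\nabla R_F(v_F)=\int_FU_gS^\dagger\big(\nabla\ell(SU_g^{-1}v_F)-\nabla\ell(Sf_*)\big)dg$. By Lemma 2.1, its squared norm is at most $CL^2\int_F\|SU_g^{-1}v_F-Sf_*\|^2dg$. Apply (5), where $\omega(h)\le\|\kappa(h)\|\,\|a\|$. Strong convexity gives $\gamma\|u^F-v_F\|_k\le\|\nabla R_F(v_F)\|_k$, and the bound follows. Along a Følner sequence the bound tends to zero. The last claim then follows from Lemma 2.1, since $v_{F_n}$ fits $f_*$. ■

### 5.2 Gradient Descent without Amenability

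For gradient descent the windows need not form a Følner sequence.

**Proposition 5.2** *Let $F_n$ be compact sets increasing to $G$. Let $u_t^n$ be the result of $t$ gradient steps on $R_{F_n}$, started at zero, with step size $0<\eta\le1/(\gamma+LC)$. Then for every $x$,*

$$\lim_{t\to\infty}\lim_{n\to\infty}u_t^n(x)=f_*(x).$$

**Proof** By induction, $u_t^n=\int_{F_n}U_gS^\dagger a_t^n(g)\,dg$, where $a_0^n=0$ and

$$a_{t+1}^n(g)=(1-\eta\gamma)a_t^n(g)-\eta\nabla\ell\Big(\int_G1_{F_n}(gh)\,\kappa(h)\,a_t^n(gh)\,dh\Big).$$

Let $\mathbf K=\int_G\kappa(h)\,dh=(K(x_i,x_j))_{i,j}$. Define $a_0=0$ and $a_{t+1}=(1-\eta\gamma)a_t-\eta\nabla\ell(\mathbf Ka_t)$. Induction on $t$ and dominated convergence show that $a_t^n(g)$ is bounded uniformly in $n$ and $g$, and tends to $a_t$ for every $g$. Hence $u_t^n$ converges pointwise to $f_t=PS^\dagger a_t$.

The $f_t$ are the gradient descent iterates for $R$ on $\mathcal Z_K$. This functional is $\gamma$-strongly convex, and its gradient is Lipschitz with constant $\gamma+L\|\mathbf K\|\le\gamma+LC$. So $f_t\to f_*$ in $\mathcal Z_K$, and hence pointwise. ■

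## 6. Conclusion and Outlook

The Equivariant Representer Theorem extends to non-compact unimodular groups once the norm is counted per unit volume. It holds for all integrable kernels exactly when the group is amenable. For Gaussian mixtures it holds on every unimodular group whenever the group integrals converge absolutely.

We have not treated non-unimodular groups or kernels that are not integrable. Factorability is a sufficient condition, and we do not claim that it is necessary. The simplest case we leave undecided is the kernel $\langle x|x'\rangle^3$ on a non-amenable group, when the correlations $\langle x|gx'\rangle$ lie in $L^3(G)$ but not in $L^2(G)$.
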